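# Auditing a Magician: Short Proofs for Policy Learning under Exact Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ikegami (2026) combines empirical welfare maximization with the *conservative magician* of Alaei (2012). The resulting program never exceeds capacity, treats all eligible applicants with the same probability, and has per-applicant regret of order $N^{-1/2}$. That probability is the best uniform guarantee, and it has a Poisson characterization. We give shorter proofs of these results under the original assumptions. The learning theorem rests on a rescaling that turns the magician's level into an initial condition. Optimality and the Poisson characterization rest on a counting identity between the magician and an *auditor* who reads the arrivals backward.

Keywords: treatment choice; capacity constraints; online contention resolution; time reversal; Poisson process.

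## 1 Introduction

A clinic with twenty treatment places and a stream of referrals must answer each patient before it knows who comes next. If it promises every eligible patient the same chance of a place, it must sometimes refuse an early patient while places remain. The conservative magician specifies how to do this. To use it in policy learning, a planner needs to know that the promised chance can be delivered in every arrival order, and how large the promise can be.

Ikegami (2026) answers both questions. The main learning result (Theorem 4 there) establishes exact capacity, arrival neutrality, and a regret bound for a magician run at a level $\Gamma_k(B)$. The main technical results (Corollary 1 and Theorem 3 there) show that this level is optimal and identify it through a Poisson process. The proofs derive a recursion for expected excess counts and use it to compare the magician with every other strategy in increasing convex order. The Poisson characterization further requires a splitting lemma and a convergence analysis of an Euler scheme. We prove all three results without the convex-order induction, the splitting lemma, or the Euler scheme, and without assuming any earlier theorem about the magician.

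Section 2 sets out the allocation problem.

Section 3 contains the new arguments. We first divide the distribution function of the number of used slots by the level $\gamma$. The level then disappears from the dynamics, and a few lines give the only feasibility fact that the learning theorem needs. We next show that the largest feasible level is

$$\inf \frac{\mathbb E\min\{R,k\}}{\mathbb E R},$$

where $k$ is capacity and $R$ counts the eligible arrivals inspected by an auditor moving backward in time. One counting argument proves this formula for both Bernoulli and Poisson arrivals. The numerator is concave in $R$, so Jensen's inequality shows that Poisson arrivals are the worst case.

Section 4 states the learning theorem. Its statistical step is the usual argument of Kitagawa and Tetenov (2018), which Ikegami also uses and which we leave unchanged.

**Related literature.** The closest earlier work, besides Ikegami (2026), is Jiang et al. (2025). They prove optimality of the magician and the Poisson characterization for $B=k$, using linear programming duality and a differential equation. The same constants appear in the analysis of a reflected Poisson process by Wang et al. (2018). Dinev and Weinberg (2023) and Aminian et al. (2026) study simpler schemes than the magician, rather than its exact guarantee.

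Several ingredients have precedents. Our audit inequalities are an online analogue of the conditions of Border (1991) and their multi-unit version in Alaei et al. (2012). With one slot, auditing every arrival gives the known upper bound in Ma (2024, Theorem 1). Reading a reflected process backward is a classical device (Loynes, 1962), and Dinev and Weinberg (2023) apply time reversal to their scheme. The ratio above resembles the index of Gittins (1979). The Bernoulli–Poisson coupling is standard (Serfling, 1975). To our knowledge, the counting identity and the resulting formula for the magician are new.

## 2 Setting

We use the model of Ikegami (2026). There are $k\ge1$ slots and $n\ge k$ sequentially arriving applicants. Applicant $i$ has an observed environment $s_i\in\{1,\dots,S\}$, covariates $X_i$, and potential outcomes $Y_i(0),Y_i(1)\in[0,1]$. Her gain is $\Delta_i=Y_i(1)-Y_i(0)$.

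**Assumption 1** (Arrivals). The unknown order $\sigma=(s_1,\dots,s_n)$ is fixed in advance. It is *admissible*, meaning that its vector of environment counts belongs to a known nonempty set $\mathcal C\subseteq\{c\in\mathbb N_0^S:\sum_s c_s=n\}$. Given $\sigma$, the vectors $(X_i,Y_i(0),Y_i(1))$ are independent with laws $P_{s_i}$. The covariate marginals $P_s^X$ are known.

An *eligibility rule* $h=(h_s)_s$ makes applicant $i$ eligible when $h_{s_i}(X_i)=1$. An *implementation* $M$ makes irrevocable treatment decisions $A_i\in\{0,1\}$ with $A_i\le h_{s_i}(X_i)$. It may use the environments and covariates seen so far, its earlier decisions, and independent randomization. Its welfare is

$$V(h,M)=\min_{\sigma\text{ admissible}}\mathbb E\Big[\sum_i A_i\Delta_i\,\Big|\,\sigma\Big].$$

Write $p_s(h)=P_s\{h_s(X)=1\}$ and $\mu_s(h)=\mathbb E_{P_s}[h_s(X)\Delta]$, and set

$$B(h)=\max_{c\in\mathcal C}\sum_s c_sp_s(h),\qquad J(h)=\min_{c\in\mathcal C}\sum_s c_s\mu_s(h).$$

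## 3 The magician

In Alaei's terminology, applicants are boxes and slots are wands. Opening box $i$ requires a wand and breaks it with probability $x_i$, the box's *label*. We first define the magician, then introduce audits, and finally characterize the guarantee curve. Proofs are in Appendix A.

### 3.1 The conservative magician and its feasible levels

A *stream* consists of a time set with last element $T$ and a random finite subset $\Pi$. The *points* of $\Pi$ are the potential breaks. We use two kinds of stream.

- The *box stream* $x\in[0,1]^n$ has times $1,\dots,n$ and $\Pi=\{i<n:Z_i=1\}\cup\{n\}$, where the $Z_i\sim\mathrm{Bernoulli}(x_i)$ are independent.
- The *Poisson stream* of length $B$ has time set $[0,B]$. Its points are those of a rate-one Poisson process on $[0,B)$, together with $B$.

The point placed at $T$ changes no opening decision, because no decision follows it. It records that the last opening needs a wand even if its label is zero.

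A *gate* is a family of opening decisions $G_t\in\{0,1\}$, where $G_t$ is a measurable function of $t$, the points strictly before $t$, and a random seed independent of $\Pi$. The gate *takes* a point $t$ if $G_t=1$. Let $W_t$ count the points taken strictly before $t$, and let $\overline W=W_T+G_T$ be the total taken. A gate has *floor* $\gamma$ if $\mathbb P(G_t=1)\ge\gamma$ for all $t$. Every online opening strategy with $k$ wands is a gate with $\overline W\le k$.

**Definition 1** (Conservative magician; Alaei, 2012). For a level $\gamma\in[0,1]$, let

$$\theta_t=\min\{w\in\mathbb N_0:\mathbb P(W_t\le w)\ge\gamma\},\qquad \min\emptyset=\infty .$$

The magician opens if $W_t<\theta_t$ and does not open if $W_t>\theta_t$. If $W_t=\theta_t$, it uses a fresh coin whose bias makes $\mathbb P(G_t=1)=\gamma$. The level is *feasible* if $\theta_t\le k-1$ for all $t$, or equivalently if $\mathbb P(W_t<k)\ge\gamma$ for all $t$.

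The thresholds are deterministic, and they are nondecreasing in $t$ because $W_t$ is. The definition also gives

$$\mathbb P(G_t=1,\ W_t\le w)=\min\{\gamma,\mathbb P(W_t\le w)\}.\tag{1}$$

In deployment, the magician stops once $k$ wands have broken. At a feasible level this stop changes nothing: the magician opens only when $W_t\le k-1$, so $\overline W\le k$.

On the Poisson stream, Definition 1 describes the reference process in Ikegami's Theorem 3. Its thresholds and coin biases are read from the forward equations for $F_t(w)=\mathbb P(W_t\le w)$,

$$\dot F_t(w)=\min\{\gamma,F_t(w-1)\}-\min\{\gamma,F_t(w)\},\qquad F_0(w)=1\ \ (w\ge0),\qquad F_t(-1)=0.$$

These equations are Lipschitz and are solved one $w$ at a time. To define $G_t$ at all times, the magician uses the $(j+1)$st of a sequence of independent uniform draws when $j$ points precede $t$.

Let $\gamma_k^*(x)$ be the supremum of the feasible levels on the box stream $x$. The *guarantee curve* is

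$$\Gamma_k(B)=\inf\Big\{\gamma_k^*(x):\ n\ge1,\ x\in[0,1]^n,\ \sum_i x_i\le B\Big\},\qquad B\ge0.$$

**Lemma 1** (Feasible levels). *The feasible levels on $x$ form the interval $[0,\gamma_k^*(x)]$. In particular, $\Gamma_k(B)$ is feasible whenever $\sum_i x_i\le B$.*

The reason is that $\mathbb P(W_i\le w)/\gamma$ obeys a monotone recursion in which $\gamma$ does not appear. The learning theorem needs no further result from this section.

### 3.2 Audits

An auditor starts at time $T$ and moves backward. She decides whether to inspect each time before seeing whether it carries a point, and she has no capacity limit.

**Definition 2** (Audit). An *audit* is a family $I_t\in\{0,1\}$, where $I_t$ is a measurable function of $t$, the points strictly after $t$, and a random seed independent of $\Pi$. Let $R=\sum_{t\in\Pi}I_t$ be the number of audited points. The *audit ratio* of the stream is

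$$\rho=\inf_{\text{audits with }\mathbb ER>0}\frac{\mathbb E\min\{R,k\}}{\mathbb ER}.$$

We write $\rho(x)$ for the box stream and $\rho_\infty(B)$ for the Poisson stream.

Given a gate and an audit with independent seeds, let $K=\sum_{t\in\Pi}G_tI_t$ count the points that are both taken and audited. The gate uses only the past and the audit only the future. The auditor therefore cannot target the points that the gate refuses.

**Lemma 2** (Audits are unbiased). *If the gate has floor $\gamma$, then $\mathbb EK\ge\gamma\,\mathbb ER$. Equality holds for the magician at level $\gamma$.*

With $k$ wands, $K\le\min\{R,k\}$, so every audit bounds the attainable floor. For the converse, we build an audit from the magician's thresholds. Let $\ell(t)$ be the number of points after $t$, and call $t$ *critical* if

$$\theta_t+\ell(t)\ge k .$$

The *threshold audit* sets $I_t=1$ exactly when $t$ and all later points are critical. This is an audit because the thresholds are deterministic.

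**Lemma 3** (Counting identity). *For the magician at any level and its threshold audit, every realization satisfies*

$$K=\min\{R,k\}+(\overline W-k)_+.\tag{2}$$

Taking expectations shows that the magician's expected overflow equals $\gamma\,\mathbb ER-\mathbb E\min\{R,k\}$. The magician therefore fails only at levels that an audit rules out for every strategy.

**Proposition 1** (The largest feasible level). *On either stream:*

*(i) a gate with floor $\gamma$ and $\overline W\le k$ has $\gamma\le\rho$;*

*(ii) the magician is feasible at level $\gamma$ if and only if $\gamma\le\rho$.*

*In particular, $\gamma_k^*(x)=\rho(x)$.*

### 3.3 The guarantee curve

It remains to compare the two streams. A single coupling turns an audit of boxes into a Poisson audit, and a gate for boxes into a Poisson gate.

**Proposition 2** (Bernoulli and Poisson streams). *Let $x\in[0,1]^n$, $b=\sum_{i<n}x_i$, and $B>0$.*

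*(i) If $b\le B$, then $\rho_\infty(B)\le\rho(x)$.*

*(ii) If $b=B$, then $\rho(x)\le e^{\max_i x_i}\rho_\infty(B)$.*

The two bounds meet as the labels become small, which gives the characterization.

**Theorem 1** (Guarantee curve; Ikegami, 2026, Corollary 1 and Theorem 3).

*(i) Let $B\ge0$. On every label sequence with sum at most $B$, the magician at level $\Gamma_k(B)$ is feasible and opens each box with probability $\Gamma_k(B)$ using at most $k$ wands. No online strategy with $k$ wands has a larger floor on all these sequences.*

*(ii) Let $B>0$, and let $W_t^\gamma$ be the count of the level-$\gamma$ magician on the Poisson stream. Then*

$$\Gamma_k(B)=\rho_\infty(B)=\max\big\{\gamma\in[0,1]:\ \mathbb P(W_t^\gamma<k)\ge\gamma\text{ for all }t\in[0,B]\big\}.$$

*(iii) A level $\gamma$ belongs to the set in (ii) if and only if $\psi(t,k-1)\le1-\gamma$ on $[0,B]$, where $\psi$ is the unique solution of*

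$$\frac{d}{dt}\psi(t,c)=\big[\gamma-1+\psi(t,c-1)-\psi(t,c)\big]_+,\qquad\psi(0,c)=0,\qquad c=0,\dots,k-1,\tag{3}$$

*with $\psi(t,-1)=\psi(t,0)+1$.*

System (3) serves only for computation. The proofs of (i) and (ii) do not use it.

**Example 1** (Two wands). Let $k=B=2$. Audit $[2-a,2]$, and continue back to time zero if this interval contains a point other than the terminal one. The ratio is

$$\frac{2-e^{-a}}{3-(2-a)e^{-a}}.$$

At $a=1.37$ it equals $0.6148$ to four decimals, matching the tight constant of Jiang et al. (2025).

## 4 Magician-Adjusted EWM

The planner chooses from a finite class $\mathcal H$ of eligibility rules, fixed before the data are observed. To implement $h$, the program runs the magician at level $\gamma(h)=\Gamma_k(B(h))$ with labels $x_i=p_{s_i}(h)$ and potential breaks $Z_i=h_{s_i}(X_i)$, and sets $A_i=G_iZ_i$. Call this implementation $M_h$. It is online because the threshold and coin bias at box $i$ depend only on the level and the earlier labels.

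**Assumption 2** (Experimental data). Environment $s$ supplies $N_s$ independent observations of $(X,D,Y)$. The samples are independent of one another and of the deployment. In sample $s$, the vector $(X,Y(0),Y(1))$ has law $P_s$. Given this vector, $D\sim\mathrm{Bernoulli}(e_s(X))$, and $Y=Y(D)$. The propensity $e_s$ is known and takes values in $[\eta,1-\eta]$ for some $\eta\in(0,1/2]$.

Define

$$\hat\mu_s(h)=\frac1{N_s}\sum_{j=1}^{N_s}h_s(X_j)\Big\{\frac{D_jY_j}{e_s(X_j)}-\frac{(1-D_j)Y_j}{1-e_s(X_j)}\Big\},\qquad\hat J(h)=\min_{c\in\mathcal C}\sum_sc_s\hat\mu_s(h).$$

Magician-adjusted empirical welfare maximization (EWM) selects $\hat h\in\arg\max_{h\in\mathcal H}\gamma(h)\hat J(h)$ and deploys $M_{\hat h}$. Its benchmark is $V_*^{\mathrm{mag}}=\max_{h\in\mathcal H}\gamma(h)J(h)$. For $\delta\in(0,1)$, put

$$\epsilon_s=\frac1\eta\sqrt{\frac{2\log(2S|\mathcal H|/\delta)}{N_s}},\qquad\mathcal E=\max_{c\in\mathcal C}\sum_sc_s\epsilon_s .$$

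**Theorem 2** (Policy learning; Ikegami, 2026, Theorem 4). *Under Assumptions 1 and 2, the following hold.*

*(i) (Capacity.) For every training sample and every deployment realization, $\sum_iA_i\le k$.*

*(ii) (Arrival neutrality.) For every training sample, admissible $\sigma$, position $i$, and $P_{s_i}^X$-almost every $x$ with $\hat h_{s_i}(x)=1$,*

$$\mathbb P(A_i=1\mid X_i=x,\ \mathrm{data};\ \sigma)=\gamma(\hat h).$$

*Moreover, $V(\hat h,M_{\hat h})=\gamma(\hat h)J(\hat h)$.*

*(iii) (Welfare.) With probability at least $1-\delta$,*

$$0\le V_*^{\mathrm{mag}}-V(\hat h,M_{\hat h})\le2\mathcal E .$$

*If every $N_s$ equals $N$, then on the same event, for all $n$ and $k$,*

$$\frac{V_*^{\mathrm{mag}}-V(\hat h,M_{\hat h})}{n}\le\frac2\eta\sqrt{\frac{2\log(2S|\mathcal H|/\delta)}{N}}.$$

The proof, in Appendix B, uses only Lemma 1 and Hoeffding's inequality. Theorem 1 adds that the multiplier $\gamma(h)$ can be computed from (3), and that no larger opening probability can be promised from $k$ and $B(h)$ alone.

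## 5 Conclusion

The learning guarantee requires only that the magician's feasible levels form a closed interval, which follows from a rescaling. Optimality and the Poisson characterization follow from identity (2), which equates the magician's expected overflow with the violation of a single audit inequality. The identity uses the fact that each treatment takes exactly one slot. We do not know whether it has a useful counterpart when treatment costs differ.

## References

- Saeed Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. arXiv:1106.0961, version 4, 2012.
- Saeed Alaei, Hu Fu, Nima Haghpanah, Jason Hartline, and Azarakhsh Malekian. Bayesian optimal auctions via multi- to single-agent reduction. arXiv:1203.5099, 2012.
- Mohammad Reza Aminian, Rad Niazadeh, and Pranav Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.
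- Kim C. Border. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59(4):1175–1187, 1991.
- Atanas Dinev and S. Matthew Weinberg. Simple and optimal online contention resolution schemes for $k$-uniform matroids. arXiv:2309.10078, 2023.
- John C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41(2):148–177, 1979.
- Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.
- Kei Ikegami. Policy learning by a magician. Manuscript, 2026.
- Jiashuo Jiang, Will Ma, and Jiawei Zhang. Tight guarantees for multiunit prophet inequalities and online stochastic knapsack. *Operations Research*, 73(3):1703–1721, 2025.
- Toru Kitagawa and Aleksey Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86(2):591–616, 2018.
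- Günter Last and Mathew Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.
- Robert M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, 58(3):497–520, 1962.
- Will Ma. Randomized rounding approaches to online allocation, sequencing, and matching. arXiv:2407.20419, 2024.
- Robert J. Serfling. A general Poisson approximation theorem. *Annals of Probability*, 3(4):726–731, 1975.
- Xinshang Wang, Van-Anh Truong, and David Bank. Online advance admission scheduling for services with customer preferences. Working paper, 2018.

## A Proofs for Section 3

### A.1 Feasible levels

*Proof of Lemma 1.* Level zero is feasible. For $\gamma\in(0,1]$, put $f_i(w)=\mathbb P(W_i\le w)/\gamma$. Then $f_i(-1)=0$, and $f_1(w)=1/\gamma$ for $w\ge0$.

At box $i<n$, the count leaves $\{0,\dots,w\}$ exactly when $W_i=w$ and $G_i=Z_i=1$. By (1),

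$$f_{i+1}(w)=f_i(w)-x_i\min\{1,f_i(w)\}+x_i\min\{1,f_i(w-1)\}.$$

This update does not involve $\gamma$. Since $0\le x_i\le1$, it is continuous and nondecreasing in $f_i(w)$ and $f_i(w-1)$. By induction, each $f_i(w)$ is continuous and nonincreasing in $\gamma$. Feasibility means $\min_if_i(k-1)\ge1$, so the feasible levels form a closed interval starting at zero. ∎

### A.2 Audits

We use the Mecke equation (Last and Penrose, 2018, Theorem 4.1). For a rate-one Poisson process $\Pi_0$ on $[0,B)$ and a measurable $g\ge0$, it states that

$$\mathbb E\sum_{t\in\Pi_0}g(t,\Pi_0)=\int_0^B\mathbb E\,g(t,\Pi_0\cup\{t\})\,dt.\tag{A.1}$$

Independent seeds are handled by conditioning on them.

*Proof of Lemma 2.* For fixed $t$, the variables $G_t$ and $I_t$ are independent, and neither depends on whether $t$ is a point. Let $\lambda$ be the mean measure of $\Pi$, including its unit atom at $T$. Summing over boxes, or applying (A.1) and adding the term at $T$, gives

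$$\mathbb EK=\int\mathbb E[G_t]\,\mathbb E[I_t]\,\lambda(dt),\qquad\mathbb ER=\int\mathbb E[I_t]\,\lambda(dt).$$

Both claims follow. ∎

*Proof of Lemma 3.* The audited points form a final segment of $\Pi$. We first show that

$$K<R\quad\Longrightarrow\quad\overline W\ge k.\tag{A.2}$$

Let $t$ be the last audited point that the magician does not take. Then $W_t\ge\theta_t$, all later points are taken, and $t$ is critical. Hence $\overline W=W_t+\ell(t)\ge k$.

Suppose that every point is audited. Then $K=\overline W$. By (A.2), either $R=\overline W$ or $R>\overline W\ge k$. In both cases $\min\{R,k\}=\min\{\overline W,k\}$, which gives (2).

Otherwise, let $u$ be the last unaudited point. It is not critical and $\ell(u)=R$, so $\theta_u+1\le k-R$. In particular, $R<k$. Because the thresholds are nondecreasing, the magician takes at most $\theta_u+1$ points up to and including $u$. Therefore

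$$\overline W\le\theta_u+1+K\le k-(R-K).$$

By (A.2), this forces $K=R$, and then $\overline W\le k$. Both sides of (2) equal $R$. ∎

*Proof of Proposition 1.* (i) For any audit, $K\le R$ and $K\le\overline W\le k$. Lemma 2 gives $\gamma\,\mathbb ER\le\mathbb E\min\{R,k\}$, so $\gamma\le\rho$.

(ii) A feasible magician has $\overline W\le k$, so its level is at most $\rho$ by (i). Conversely, let $\gamma\le\rho$. For the threshold audit, Lemmas 2 and 3 give

$$\mathbb E(\overline W-k)_+=\gamma\,\mathbb ER-\mathbb E\min\{R,k\}\le0 .$$

Thus $W_T+G_T\le k$ almost surely. For every $t$, it follows that

$$\mathbb P(W_t<k)\ge\mathbb P(W_T<k)\ge\mathbb P(G_T=1)=\gamma .$$

∎

### A.3 The guarantee curve

*Proof of Proposition 2.* Put $t_i=\sum_{j<i}x_j$. For $i<n$, call $[t_i,t_{i+1})$ *cell* $i$, and let $\nu_i$ be its number of Poisson points. Draw independent coins $\xi_i\in\{0,1\}$ with $\mathbb P(\xi_i=0)=(1-x_i)e^{x_i}\le1$, and set

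$$Z_i=\mathbf 1\{\nu_i+\xi_i\ge1\}.$$

The pairs $(\nu_i,Z_i)$ are independent across $i$, and $Z_i\sim\mathrm{Bernoulli}(x_i)$. Moreover, $\nu_i=0$ when $Z_i=0$, and $\mathbb E\nu_i=x_i=\mathbb P(Z_i=1)$. Hence $\mathbb E[\nu_i\mid Z_i]=Z_i$.

(i) Given an audit $I$ of the boxes, set $I'_t=I_i$ on cell $i$, $I'_t=0$ on $[b,B)$, and $I'_B=I_n$. The decision $I_i$ depends only on later cells, the coins, and its own seed, so $I'$ is an audit of the Poisson stream. The two audit counts are

$$R=I_n+\sum_{i<n}I_iZ_i,\qquad R'=I_n+\sum_{i<n}I_i\nu_i .$$

Given all the $Z_i$ and the seed of $I$, the conditional mean of $R'$ is $R$. Thus $\mathbb ER'=\mathbb ER$, and Jensen's inequality gives $\mathbb E\min\{R',k\}\le\mathbb E\min\{R,k\}$. Taking the infimum over $I$ proves (i).

(ii) Run the magician $G$ on the boxes at level $\rho(x)$, which is feasible by Proposition 1. Define a Poisson gate by $G'_B=G_n$ and

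$$G'_t=G_i\,\mathbf 1\{\text{no point lies in }[t_i,t)\}\qquad\text{for $t$ in cell $i$}.$$

This gate takes at most $G_iZ_i$ points in cell $i$, so it takes at most $G_n+\sum_{i<n}G_iZ_i\le k$ in total. Since $G_i$ is independent of the points in cell $i$, we have $\mathbb P(G'_t=1)=\rho(x)e^{-(t-t_i)}$ there. Hence $G'$ has floor $\rho(x)e^{-\max_ix_i}$, which is at most $\rho_\infty(B)$ by Proposition 1(i). ∎

*Proof of Theorem 1.* (i) Lemma 1 gives feasibility, and Definition 1 gives the opening probability. If $\gamma>\Gamma_k(B)$, some $x$ with sum at most $B$ has $\rho(x)=\gamma_k^*(x)<\gamma$. Proposition 1(i) rules out floor $\gamma$ on that sequence.

(ii) Apply Proposition 2(i) to every $x$ with sum at most $B$. Apply Proposition 2(ii) to $(B/L,\dots,B/L,0)$, with $L\ge B$ positive labels. Since $\gamma_k^*(x)=\rho(x)$, we obtain

$$\rho_\infty(B)\le\Gamma_k(B)\le e^{B/L}\rho_\infty(B).$$

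Letting $L\to\infty$ gives $\Gamma_k(B)=\rho_\infty(B)$. By Proposition 1(ii), this is the largest feasible level on the Poisson stream.

(iii) This restatement of feasibility follows Ikegami's calculation. Put $\psi(t,c)=\mathbb E(W_t-c)_+$, so that $\psi(t,-1)=\psi(t,0)+1$. For $c\ge0$, the variable $(W_t-c)_+$ counts the points $u<t$ with $G_u=1$ and $W_u\ge c$. By (A.1) and (1),

$$\psi(t,c)=\int_0^t\big[\gamma-\mathbb P(W_u<c)\big]_+\,du.$$

Also, $\mathbb P(W_u<c)=1-\psi(u,c-1)+\psi(u,c)$. Thus $\psi$ solves (3), and the solution is unique because the system is Lipschitz.

Finally, $\mathbb P(W_t\ge k)\le\psi(t,k-1)$, so the condition in (iii) implies feasibility. At a feasible level $W_t\le k$, so this inequality is an equality, which gives the converse. ∎

## B Proof for Section 4

*Proof of Theorem 2.* (i) and (ii). Condition on the data, which fixes $h=\hat h$ and leaves the law of the applicants unchanged. Fix an admissible $\sigma$. The indicators $Z_i=h_{s_i}(X_i)$ are independent, and their means $p_{s_i}(h)$ sum to at most $B(h)$. By Lemma 1, the level $\gamma(h)$ is feasible. Hence $\sum_iA_i\le k$ on every realization, and $\mathbb P(G_i=1)=\gamma(h)$.

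The decision $G_i$ depends only on earlier applicants and the magician's coins, so it is independent of $(X_i,\Delta_i)$. Since $A_i=G_ih_{s_i}(X_i)$,

$$\mathbb P(A_i=1\mid X_i)=\gamma(h)\,h_{s_i}(X_i),\qquad\mathbb E[A_i\Delta_i]=\gamma(h)\,\mu_{s_i}(h).$$

The first identity is arrival neutrality. Summing the second over $i$ and minimizing over $\sigma$ gives $V(h,M_h)=\gamma(h)J(h)$.

(iii) Hoeffding's (1963) inequality states that an average of $m$ independent variables in $[-a,a]$ differs from its mean by more than $\epsilon$ with probability at most $2e^{-m\epsilon^2/(2a^2)}$. By Assumption 2, the summands of $\hat\mu_s(h)$ lie in $[-1/\eta,1/\eta]$ and have mean $\mu_s(h)$. Therefore

$$\mathbb P\big(|\hat\mu_s(h)-\mu_s(h)|>\epsilon_s\big)\le\frac{\delta}{S|\mathcal H|}.$$

With probability at least $1-\delta$, none of these $S|\mathcal H|$ events occurs. In that case $|\hat J(h)-J(h)|\le\mathcal E$ for every $h\in\mathcal H$. Since the multipliers lie in $[0,1]$, every $h\in\mathcal H$ then satisfies

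$$\gamma(h)J(h)\le\gamma(h)\hat J(h)+\mathcal E\le\gamma(\hat h)\hat J(\hat h)+\mathcal E\le\gamma(\hat h)J(\hat h)+2\mathcal E .$$

Maximizing over $h$ and using (ii) gives the upper bound on regret. The lower bound holds because $\hat h\in\mathcal H$. When every $N_s$ equals $N$, we have $\mathcal E=n\epsilon_1$, which gives the per-applicant bound. ∎
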